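\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\IPM}{IPM}
\DeclareMathOperator{\gVC}{gVC}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Tr}{Tr}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\FF{\mathbb{F}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\C{\mathcal{C}}
\def\eps{\varepsilon}

\begin{document}

\title{Optimal Arity Reduction for Graph-Based Discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much capacity is needed to replace a discriminator that sees $k$ samples at once by discriminators that see fewer. Livni and Mansour (2019) left this question open. For a graph on $n$ vertices, their worst-case bounds on the VC dimension of a pointwise class that retains an $\eps$ fraction of the graph's advantage were $\widetilde\Omega(\eps^2\log n)$ and $O(n)$. We show that the answer is $\Theta(1+\log n/\log(1/\eps))$ for every $\eps\le 1/2$, and that the leading constant is asymptotically one. More generally, passing from arity $k$ to arity $j<k$ costs graph VC dimension $\Theta\big((k-j)\log n/\log\frac{j}{k\eps}\big)$, with universal constants, whenever $\eps\le j/(6k)$ and $n$ exceeds a fixed polynomial in $k/\eps$. The upper bound rewrites a difference of $k$-sample statistics as a short sum of differences of $j$-sample statistics, and then splits each test at random. The lower bound comes from an explicit discriminator based on secret sharing.
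\end{abstract}

\section{Introduction}

Many learning methods compare two distributions through a class of test functions, called discriminators. The distance between the distributions is the largest gap in expectation, or \emph{advantage}, that the class achieves. Such integral probability metrics (IPMs) \cite{muller} underlie two-sample testing \cite{gretton} and generative adversarial networks \cite{goodfellow}. The capacity of the class plays two opposing roles. The work \cite{arora} showed that small capacity makes the distance estimable from few samples, but also lets very different distributions pass as equal. In \cite{bai}, small classes were designed that suffice for particular families of generators.

One way to gain power without enlarging the class is to show each discriminator several samples. The empirical objective is then a U-statistic, as in ranking \cite{clemencon}. Minibatch discrimination \cite{salimans} and PacGAN \cite{pacgan} use this device against mode collapse. Livni and Mansour \cite{LM} developed its learning theory. They viewed a $k$-sample discriminator as a hypergraph and introduced the graph VC dimension, which controls the sample complexity. The same dimension appears in high-arity PAC learning \cite{CM}. They also proved that arity matters: on an infinite domain, $k$-ary discriminators can keep a constant advantage where a given $(k-1)$-ary class of finite dimension has almost none.

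On a domain of size $n$ the question becomes quantitative. How large must the dimension of a lower-arity class be, if it is to retain an $\eps$ fraction of the advantage of a given hypergraph on every pair of distributions? The work \cite{LM} proved lower bounds of $\widetilde\Omega(\eps^2\log n)$ for passing from arity $2$ to $1$, and of $\Omega(\eps^2k^{-2}\sqrt{\log n})$ for passing from $k$ to $k-1$. A related question for pointwise classes, on what weighted votes over a class of small VC dimension can express, was studied in \cite{AGHM}.

However, the only upper bound in \cite{LM} is the trivial $O(n)$. The lower bounds there weaken with $k$ and are vacuous once $\eps$ drops below $(\log n)^{-1/2}$. Narrowing this gap, and obtaining a logarithmic lower bound for $k>2$, were posed in \cite{LM} as open problems. We know of no later progress on them.

In this paper, we settle both problems, for every pair of arities $j<k$. Our results are the following.

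$\bullet$ We give a randomized construction, \texttt{SPLIT}, which replaces any $k$-ary discriminator by a $j$-ary class of dimension $O\big(1+(k-j)\log n/\log\frac{j}{k\eps}\big)$ for $\eps\le j/(6k)$. In the worst case, no class of any dimension achieves $\eps>j/k$.

$\bullet$ We prove a matching lower bound, with universal constants, once $n$ exceeds a fixed polynomial in $k/\eps$. When $j$ divides $k$, and in particular for pointwise classes, the leading constants also match asymptotically. In the other cases we locate the leading constant between $k-j$ and $k-j+1$.

$\bullet$ On infinite domains, we raise the advantage in the separation of \cite{LM} to any value below one. We also characterize the classes that have a pointwise replacement of finite VC dimension.

\noindent{\bf Outline of the paper.} Section II states the problem and describes \texttt{SPLIT}. Section III gives the upper and lower bounds and discusses their consequences, and Section IV concludes. Complete proofs are in the Supplementary Material.

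\section{Problem Formulation and Proposed Algorithm}

We first fix notation and define the quantity to be determined. We then rewrite the advantage of a $k$-ary discriminator in terms of $j$-ary tests, and build the algorithm on this formula.

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and use $\I[\cdot]$ for the indicator function. Logarithms are to base $2$ unless a base is shown. The domain $V$ is finite or countable, and $\delta_v$ is the point mass at $v$.

For a bounded function $f$ on $V^k$, an argument that is replaced by a distribution is averaged over, independently of the other arguments. The symbol $p^i$ stands for $i$ arguments equal to $p$, and $f(p)$ abbreviates $f(p^k)$.

A \emph{$k$-ary discriminator} is a symmetric function $g:V^k\to\{0,1\}$. Repeated arguments are allowed. It is \emph{pointwise} if $k=1$ and a \emph{graph} if $k=2$. For a class $\G$, let
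\[
\IPM_\G(p,q)=\sup_{g\in\G}|g(p)-g(q)|.
\]
The \emph{graph VC dimension} \cite{LM} of a $j$-ary class $\cH$ is
\[
\gVC(\cH)=\sup_{S\in V^{j-1}}\VC\big(\{h(S,\cdot):h\in\cH\}\big).
\]
For $j=1$ it is the usual VC dimension.

{\bf Definition of domination.} We say that $\cH$ \emph{$\eps$-dominates} $\G$ if
\begin{equation}\label{eq:dom}
\IPM_\cH(p,q)\ge\eps\,\IPM_\G(p,q)\quad\text{for all }p,q.
\end{equation}
Let $1\le j<k$ and $n\ge2$. We denote by $D_{k,j}(n,\eps,N)$ the least $d$ such that every class of at most $N$ discriminators of arity $k$ on $[n]$ is $\eps$-dominated by a class $\cH$ of $j$-ary discriminators with $\gVC(\cH)\le d$. It is $\infty$ if no such $d$ exists. The problem of \cite{LM} is the case $N=1$, where we omit $N$.

The natural scale for $\eps$ is $j/k$. To see this, let $g$ accept the tuples in which the vertex $1$ occurs exactly once. Take $p=(1-\tau)\delta_2+\tau\delta_1$ and $q=\delta_2$. The advantage of $g$ is $k\tau(1-\tau)^{k-1}$, while that of any $j$-ary discriminator is at most $j\tau$. Letting $\tau\to0$ shows that $D_{k,j}=\infty$ for $\eps>j/k$. We therefore work with the \emph{retention ratio}
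\[
\gamma=\eps k/j\in(0,1].
\]

{\bf Objective and Challenges.} We want the order of $D_{k,j}$ in all its parameters at once. A first bound follows from the hybrid argument \cite{GM}, which changes the samples from $q$ to $p$ one at a time. It shows that the $n^{k-1}$ pointwise tests $g(v_1,\dots,v_{k-1},\cdot)$ dominate $g$ with $\eps=1/k$. For graphs this already improves $O(n)$ to $\log n$. But it fixes $k-1$ vertices and loses a factor $k$ even if only one sample has to be removed. It also gains nothing from a smaller $\eps$.

The difficulty in the lower bound is that the graph VC dimension does not restrict an individual discriminator. A class with one member has dimension zero, however complicated that member is.

\subsection{Reformulation at Lower Arity}

Write $k=uj+r$ with $u\ge1$ and $0\le r<j$. If $r=0$, put $s=0$ and $L=u$. Otherwise let $s$ be any positive divisor of $r$, and put $L=u+2r/s$.

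Let $\F$ be the class of all functions on $V^j$ of the form
\begin{equation}\label{eq:F}
f(x_1,\dots,x_j)=\binom jb^{-1}\sum_{I\subseteq[j],\,|I|=b}g(v,x_I),
\end{equation}
where $g\in\G$, $b\in\{j,j-s\}$ and $v\in V^{k-b}$. These functions are symmetric and take values in $[0,1]$. If $|\G|\le N$ and $|V|=n$, then $|\F|\le2Nn^{k-j+s}$.

\begin{prop}\label{prop:reform}
For every $k$-ary class $\G$ and all distributions $p,q$,
\[
\IPM_\G(p,q)\le L\cdot\IPM_\F(p,q).
\]
\end{prop}

The proof lets the hybrid path move backwards as well as forwards. Let $a_i=g(p^i,q^{k-i})$. For $j=k-1\ge2$, the identity we use is
\[
a_k-a_0=(a_k-a_1)+(a_{k-1}-a_0)-(a_{k-1}-a_1).
\]
Each bracket changes almost all the samples, so at most two vertices have to be fixed, whatever the value of $k$.

Two choices of $s$ will be used. The choice $s=r$ gives $L\le3k/j$ and $k-j+s\le2(k-j)$. The choice $s=\min\{r,1\}$ gives $L\le2k$ and fixes the fewest vertices.

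\subsection{The \texttt{SPLIT} Algorithm}

Algorithm~\ref{alg:split} turns $\F$ into a Boolean class and trades advantage for dimension.

\begin{algorithm}
\caption{\texttt{SPLIT}}\label{alg:split}
\begin{algorithmic}
\STATE {\bfseries Input:} Class $\G$ on $[n]$, arity $j$, step $s$, integer $K\ge2$
\STATE {\bfseries Compute:} The class $\F$ in \eqref{eq:F}
\FOR{$f\in\F$}
\STATE Draw an independent uniform coloring $\omega_f:[n]\to\mathbb Z_K$
\STATE For all $c\in\mathbb Z_K$ and $\tau\in[0,1)$, set
\STATE \quad $h_{f,c,\tau}(x)=\I[f(x)>\tau]\cdot\I\big[\sum_{i=1}^j\omega_f(x_i)=c\big]$
\ENDFOR
\STATE {\bfseries Output:} The class $\cH$ of all $h_{f,c,\tau}$
\end{algorithmic}
\end{algorithm}

Each test is cut into $K$ pieces, which costs a factor $K$ in advantage. The color of a tuple is the sum of the colors of its vertices. Hence, once $j-1$ arguments are fixed, every piece lies inside one color class of $\omega_f$, whichever arguments were fixed. Color classes are random sets of density $1/K$, and such sets shatter little. This effect is familiar from the VC dimension of sparse random graphs \cite{ABC}.

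\section{Capacity Analysis}

We now bound the dimension of the output of \texttt{SPLIT}, and then show that no other construction does substantially better.

\subsection{General Upper Bound}

\begin{thm}\label{thm:upper}
Let $\G$ be a class of at most $N$ discriminators of arity $k$ on $[n]$. The output $\cH$ of Algorithm~\ref{alg:split} always $\frac1{LK}$-dominates $\G$. With probability at least $0.99$,
\[
\gVC(\cH)\le\frac{\log N+(k-j+s)\log n}{\log K}+8 .
\]
\end{thm}

The numerator counts the bits needed to name a member of $\G$ and the fixed vertices. The next subsection shows that essentially $\log N+(k-j)\log n$ of these bits cannot be avoided.

\subsection{Matching Lower Bound}

For $\gamma\in(0,1]$, define
\[
Q(\gamma)=2^{26}k^2\gamma^{-4}\log^2(Nn^k).
\]

\begin{thm}\label{thm:lower}
Let $k\ge2$, $N\ge1$, $\gamma_0\in(0,1]$ and $Q=Q(\gamma_0)$, and suppose that $n\ge Q^2$. There is an explicit class $\G$ of at most $N$ discriminators of arity $k$ on $[n]$ with the following property. For every $j<k$, every $\gamma\in[\gamma_0,1]$ and every $j$-ary class $\cH$ with
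\begin{equation}\label{eq:lower}
\gVC(\cH)\le\frac{\log N+(k-j)\log(n/Q)}{\log(350/\gamma)}-3,
\end{equation}
there are distributions $p,q$ such that
\[
\IPM_\G(p,q)\ge0.9\quad\text{and}\quad\IPM_\cH(p,q)\le0.75\,\gamma j/k .
\]
\end{thm}

In the construction, each sample carries one evaluation of a hidden polynomial of degree less than $k$, as in Shamir's secret sharing \cite{shamir} and its ramp version \cite{BM}. The polynomial selects a word of the small-bias code of \cite{AGHP}, and the two distributions differ only in the direction of this word. With high probability, $k$ samples determine the word. In contrast, $j$ samples leave on the order of $(n/Q)^{k-j}$ nearly orthogonal candidates. By Haussler's packing bound \cite{haussler}, a class of small VC dimension correlates with only a few of them.

Combining the two theorems gives our main result.

\begin{thm}\label{thm:main}
Let $1\le j<k$ and $\gamma=\eps k/j$.

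(a) Suppose that $\gamma\le1/6$, or that $\gamma\le1$ and $j$ divides $k$. If $n\ge Q(\gamma)^2$, then, with universal constants,
\[
D_{k,j}(n,\eps,N)=\Theta\Big(\frac{\log N+(k-j)\log n}{\log(2/\gamma)}\Big).
\]

(b) For all $n\ge3$ and $0<\eps\le1/2$,
\[
D_{2,1}(n,\eps)=\Theta\Big(1+\frac{\log n}{\log(1/\eps)}\Big).
\]

(c) Fix $k$ and $j$. Let $\eps\to0$ and $\log n/\log(1/\eps)\to\infty$. Then
\[
k-j-o(1)\le\frac{D_{k,j}(n,\eps)}{\log_{1/\eps}n}\le k-j+\I[j\nmid k]+o(1).
\]
\end{thm}

\textbf{Effect of the arity.} For $j=k-1$, $N=1$ and $\eps\le1/12$, part (a) gives $\Theta(\log n/\log(1/\eps))$, with no dependence on $k$. The previous lower bound was $\Omega(\eps^2k^{-2}\sqrt{\log n})$. In general the cost is linear in the number of samples removed. On the cube $\{0,1\}^m$, each of them costs $\Theta(m/\log(2/\gamma))$.

\textbf{Effect of the retention ratio.} Accepting a smaller advantage saves only a logarithmic factor. Bounded dimension becomes possible only when $\eps$ is polynomially small in $n$. This is not caused by pairs on which $\G$ has a tiny advantage, since the pair in Theorem~\ref{thm:lower} has advantage at least $0.9$.

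\textbf{Effect of the domain size.} For $N=1$, the condition $n\ge Q(\gamma)^2$ holds once $n$ exceeds a fixed polynomial in $k/\gamma$. Some condition of this kind is necessary. The dimension never exceeds $n$. Moreover, $|g(p)-g(q)|\le\frac k2\|p-q\|_1$, so the singletons, which have VC dimension one, $\frac2{kn}$-dominate every $k$-ary class.

\subsection{Infinite Domains}

For a $k$-ary class $\G$, let
\[
\Lambda(\G)=\{g(v,\cdot):g\in\G,\ v\in V^{k-1}\}.
\]
Here $v$ varies within the class, whereas it is held fixed in the definition of $\gVC$.

\begin{thm}\label{thm:infinite}
Let $V$ be countably infinite and $k\ge2$.

(a) There is a $k$-ary discriminator $g$ with the following property. For every $\eta>0$ and every class $\cH$ of arity $j<k$ with $\gVC(\cH)<\infty$, some pair $p,q$ satisfies $g(p)-g(q)\ge1-\eta$ and $\IPM_\cH(p,q)\le\eta$.

(b) A $k$-ary class $\G$ is $\eps$-dominated, for some $\eps>0$, by a pointwise class of finite VC dimension if and only if $\VC(\Lambda(\G))<\infty$.
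\end{thm}

\section{Conclusion}

We determined the capacity needed to replace $k$-ary discriminators by $j$-ary ones, which settles the expressiveness problem of \cite{LM}. For graphs the bound is tight over the whole feasible range of $\eps$. For general arities it is tight up to universal constants on domains of at least polynomial size, and the leading constant is $k-j$ when $j$ divides $k$.

Two finer questions remain when $j$ does not divide $k$. We do not know where the leading constant lies in $[k-j,k-j+1]$, and Theorem~\ref{thm:main} does not cover retention ratios above $1/6$.

\clearpage
\onecolumn

\section{Supplementary Material}

We prove Proposition~\ref{prop:reform} and Theorems~\ref{thm:upper}--\ref{thm:infinite} in the order in which they were stated.

\subsection{Proof of Proposition~\ref{prop:reform}}

\begin{proof}
Fix $g\in\G$ and let $a_i=g(p^i,q^{k-i})$ for $0\le i\le k$. Let $b\in\{j,j-s\}$, and note that $b\ge1$ because $s\le r<j$. Since $g$ is symmetric, for $0\le i\le k-b$ we have
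\[
a_{i+b}-a_i=\E_v\big[g(v,p^b)-g(v,q^b)\big],
\]
where $v$ consists of $i$ draws from $p$ and $k-b-i$ draws from $q$, all independent. The function $f$ defined by $(g,b,v)$ in \eqref{eq:F} satisfies $f(p)=g(v,p^b)$ and $f(q)=g(v,q^b)$. Therefore
\begin{equation}\label{eq:step}
|a_{i+b}-a_i|\le\IPM_\F(p,q).
\end{equation}
Now use the identity
\[
a_k-a_0=\sum_{i=1}^{u}\big(a_{r+ij}-a_{r+(i-1)j}\big)
+\sum_{i=0}^{r/s-1}\Big[\big(a_{is+j}-a_{is}\big)-\big(a_{is+j}-a_{is+s}\big)\Big],
\]
where the second sum is omitted if $r=0$. The first sum telescopes to $a_k-a_r$ and the second to $a_r-a_0$. All indices are at most $k$, because $r+j\le k$. The right side contains $L$ differences, each with index gap $j$ or $j-s$. Applying \eqref{eq:step} to each gives $|g(p)-g(q)|\le L\cdot\IPM_\F(p,q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put
\[
M=2Nn^{k-j+s},\qquad w=\lceil\log_K(eM)\rceil+3,\qquad d=w+2,\qquad R=\binom dw=\frac{d(w+1)}2 .
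\]
Call $f\in\F$ \emph{concentrated} on a set $U\subseteq[n]$ if $\omega_f$ is constant on some $w$ points of $U$. We need one lemma about the colorings.

\begin{lem}\label{lem:color}
With probability at least $0.99$, for every $U\subseteq[n]$ of size $d$, fewer than $R$ functions of $\F$ are concentrated on $U$.
\end{lem}

\begin{proof}
Fix $U$. A given $f$ is concentrated on $U$ with probability at most $\binom dwK^{1-w}=RK^{1-w}$, and these events are independent for different $f$. Since $|\F|\le M$ and $eM\le K^{w-3}$, the probability that at least $R$ of them occur is at most
\[
\binom MR\big(RK^{1-w}\big)^R\le\big(eMK^{1-w}\big)^R\le K^{-2R}=K^{-d(w+1)} .
\]
There are at most $n^d\le M^d\le K^{d(w-3)}$ sets $U$. The total failure probability is thus at most $K^{-4d}<0.01$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each $h_{f,c,\tau}$ is symmetric and Boolean, and
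\[
f=\sum_{c\in\mathbb Z_K}\int_0^1h_{f,c,\tau}\,d\tau
\]
holds pointwise. Hence $\IPM_\F\le K\cdot\IPM_\cH$, and Proposition~\ref{prop:reform} gives the claim on domination.

Assume the event of Lemma~\ref{lem:color}. Suppose that, for some $S\in[n]^{j-1}$, the class $\{h(S,\cdot):h\in\cH\}$ shatters a set $U$ of size $d$. For each of the $R$ subsets $E\subset U$ of size $w$, choose $(f_E,c_E,\tau_E)$ such that
\[
E=\Big\{x\in U:\ f_E(S,x)>\tau_E,\ \ \omega_{f_E}(x)=c_E-\sum_{l=1}^{j-1}\omega_{f_E}(S_l)\Big\}.
\]
The coloring $\omega_{f_E}$ is constant on $E$, so $f_E$ is concentrated on $U$.

We claim that the functions $f_E$ are distinct. Suppose that $f_E=f_{E'}$. Since $2w>d$, the sets $E$ and $E'$ share a point, and this forces $c_E=c_{E'}$. The two definitions then differ only in the threshold, so one set contains the other. Both have size $w$, so $E=E'$.

We have found $R$ functions concentrated on $U$, a contradiction. Therefore
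\[
\gVC(\cH)\le w+1\le\log_K\big(Nn^{k-j+s}\big)+\log_K(2e)+5\le\log_K\big(Nn^{k-j+s}\big)+8 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The proof uses three lemmas. The first is the packing bound of \cite{haussler}.

\begin{lem}\label{lem:haussler}
Let $\C$ be a class of Boolean functions on a finite probability space with $\VC(\C)\le d$, and let $0<\delta\le1$. If any two distinct members of $\C'\subseteq\C$ disagree with probability at least $\delta$, then $|\C'|\le e(d+1)(2e/\delta)^d$.
\end{lem}

The second combines it with the standard Johnson-type count for nearly orthogonal vectors. For functions on a finite set $X$, let $\langle\cdot,\cdot\rangle$ be the inner product under the uniform measure. For $\phi:X\times\{\pm1\}\to\{0,1\}$, write $\partial\phi(x)=\phi(x,1)-\phi(x,-1)$.

\begin{lem}\label{lem:list}
Let $0<\theta\le1$. Let $\chi_z:X\to\{\pm1\}$ be finitely many functions with $|\langle\chi_z,\chi_{z'}\rangle|\le\theta^2/8$ for $z\ne z'$. Let $\C$ be a class of Boolean functions on $X\times\{\pm1\}$ with $\VC(\C)\le d$. Then the number of $z$ with $\max_{\phi\in\C}|\langle\chi_z,\partial\phi\rangle|>\theta$ is at most
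\[
B(\theta,d)=8e\,\theta^{-2}(16e/\theta)^d .
\]
\end{lem}

\begin{proof}
Let $\C'$ be a maximal $(\theta/4)$-separated subset of $\C$ under the uniform measure on $X\times\{\pm1\}$. By Lemma~\ref{lem:haussler} and $d+1\le2^d$, we have $|\C'|\le e(16e/\theta)^d$. By maximality, every $\phi\in\C$ has some $\phi'\in\C'$ with
\[
\E_x|\partial\phi(x)-\partial\phi'(x)|\le2\Pr[\phi\ne\phi']\le\theta/2 .
\]
So every $z$ that is counted satisfies $|\langle\chi_z,\partial\phi'\rangle|>\theta/2$ for some $\phi'\in\C'$.

Fix $\phi'$ and suppose that $m$ indices satisfy this inequality. Let $\sigma_z$ be the signs of their inner products. Since $|\partial\phi'|\le1$, the Cauchy--Schwarz inequality gives
\[
\frac{m^2\theta^2}4\le\Big\langle\sum_z\sigma_z\chi_z,\partial\phi'\Big\rangle^2
\le\Big\|\sum_z\sigma_z\chi_z\Big\|^2\le m+\frac{m^2\theta^2}8 .
\]
Thus $m\le8/\theta^2$. Multiplying by $|\C'|$ completes the proof.
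\end{proof}

We now describe the hard instance. Its parameters are two finite fields $\FF$ and $\FF'$ of characteristic two, a set $A\subseteq\FF$ with $|A|\ge k^2$, and a number $\lambda>0$.

\textbf{The code.} A \emph{secret} is a pair $z=(\kappa,P)$, where $\kappa\in[N]$ and $P$ is a polynomial over $\FF$ of degree less than $k$. Encode the secrets as distinct binary strings of length $\lceil\log(N|\FF|^k)\rceil$. Let $\rho_z\in\FF'[t]$ be the polynomial whose coefficients are the bits of $z$, so that $\deg\rho_z\le\log(N|\FF|^k)$. Following \cite{AGHP}, put $X=\FF'\times\FF'$ and
\[
\chi_z(t,t')=(-1)^{\Tr(t'\rho_z(t))},
\]
where $\Tr$ is the trace from $\FF'$ to $\FF_2$. Averaging over $t'$ first shows that, for $z\ne z'$,
\begin{equation}\label{eq:bias}
0\le\langle\chi_z,\chi_{z'}\rangle=\Pr_t[\rho_z(t)=\rho_{z'}(t)]\le\beta,
\qquad\text{where }\beta=\frac{\log(N|\FF|^k)}{|\FF'|}.
\end{equation}

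\textbf{The discriminators.} Let $T=\{\perp\}\cup(X\times\{\pm1\})$ be the set of \emph{tags}, where $\perp$ is the blank tag. The domain is $V_0=A\times\FF\times T$. Consider $k$ vertices whose first two coordinates are $(\alpha_1,y_1),\dots,(\alpha_k,y_k)$. For $\kappa\in[N]$, the discriminator $g_\kappa$ equals one on these vertices exactly when the following three conditions hold.
\begin{enumerate}
\item The points $\alpha_1,\dots,\alpha_k$ are distinct.
\item At least one tag is not blank.
\item Every non-blank tag $(x,\sigma)$ satisfies $\sigma=\chi_{(\kappa,P)}(x)$, where $P$ is the polynomial of degree less than $k$ with $P(\alpha_l)=y_l$ for all $l$.
\end{enumerate}
Each $g_\kappa$ is symmetric and vanishes on tuples with a repeated vertex.

\textbf{The distributions.} Let $\pi=1-e^{-\lambda/k}$, so that $\pi\le\lambda/k$. For a secret $z=(\kappa,P)$, a draw from $p_z^\pm$ has first two coordinates $(\alpha,P(\alpha))$, with $\alpha$ uniform in $A$. Its tag is independent of $\alpha$. The tag is blank with probability $1-\pi$, and otherwise equals $(x,\pm\chi_z(x))$ with $x$ uniform in $X$.

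\begin{lem}\label{lem:key}
For every secret $z=(\kappa,P)$,
\begin{equation}\label{eq:gadv}
g_\kappa(p_z^+)-g_\kappa(p_z^-)\ge\Big(1-\frac{k^2}{2|A|}\Big)\big(1-e^{-\lambda}\big).
\end{equation}
Let $0<\theta\le1$ satisfy $\beta\le\theta^2/8$, and let $\cH$ be a class of arity $j<k$ on $V_0$ with $\gVC(\cH)\le d$. Then, for a uniformly random secret $z$,
\begin{equation}\label{eq:hadv}
\E_z\IPM_\cH(p_z^+,p_z^-)\le\frac{\lambda j}k\Big(\theta+\frac{e^\lambda B(\theta,d)}{N|\FF|^{k-j}}\Big).
\end{equation}
\end{lem}

\begin{proof}
Under either distribution, conditions 1) and 2) are independent. The first holds with probability at least $1-k^2/(2|A|)$, and the second with probability $1-(1-\pi)^k=1-e^{-\lambda}$. When both hold, the interpolating polynomial is $P$. Condition 3) then always holds under $p_z^+$ and always fails under $p_z^-$. This proves \eqref{eq:gadv}.

We turn to \eqref{eq:hadv}. For $h\in\cH$, $S\in V_0^{j-1}$, $\alpha\in A$ and $y\in\FF$, define
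\[
\phi_{h,S,\alpha,y}(x,\sigma)=h\big(S,(\alpha,y,(x,\sigma))\big),\qquad
\Delta(z;S,\alpha,y)=\max_{h\in\cH}\big|\langle\chi_z,\partial\phi_{h,S,\alpha,y}\rangle\big|\le1 .
\]
For fixed $(S,\alpha,y)$, the functions $\phi_{h,S,\alpha,y}$ are restrictions of the functions $h(S,\cdot)$. They therefore form a class of VC dimension at most $d$. By Lemma~\ref{lem:list} and \eqref{eq:bias},
\begin{equation}\label{eq:list}
\big|\{z:\Delta(z;S,\alpha,y)>\theta\}\big|\le B(\theta,d)\qquad\text{for all }S,\alpha,y.
\end{equation}

\emph{Step 1: changing one sample at a time.} Blank tags contribute equally under $p_z^+$ and $p_z^-$. Hence, for every $h$ and $S$,
\[
h(S,p_z^+)-h(S,p_z^-)=\pi\,\E_\alpha\langle\chi_z,\partial\phi_{h,S,\alpha,P(\alpha)}\rangle .
\]
Given $z$, let $S^{(i)}$ consist of $i$ draws from $p_z^+$ and $j-1-i$ draws from $p_z^-$, all independent. Telescoping gives
\[
h(p_z^+)-h(p_z^-)=\sum_{i=0}^{j-1}\E\big[h(S^{(i)},p_z^+)-h(S^{(i)},p_z^-)\big].
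\]
We move the absolute value and the maximum over $h$ inside the expectations, and then average over $z$. This yields
\begin{equation}\label{eq:hybrid}
\E_z\IPM_\cH(p_z^+,p_z^-)\le\pi\sum_{i=0}^{j-1}\Big(\theta+\Pr\big[\Delta(z;S^{(i)},\alpha_j,P(\alpha_j))>\theta\big]\Big),
\end{equation}
where $\alpha_j$ is uniform in $A$ and independent of $(z,S^{(i)})$.

\emph{Step 2: the samples leave the secret uncertain.} Fix $i$. For $l<j$, let $\alpha_l$ be the first coordinate of the $l$-th vertex of $S^{(i)}$. Let $\xi_l\in\{\perp\}\cup X$ be its tag with the sign deleted. The variables $\alpha_1,\dots,\alpha_j,\xi_1,\dots,\xi_{j-1}$ are jointly independent of $z$. Put
\[
W=\big((\alpha_l,P(\alpha_l))_{l\le j},\ (\xi_l)_{l<j}\big).
\]
Conditioning on $W$ imposes at most $j$ consistent linear equations on $P$ and no condition on $\kappa$. So, given $W$, the secret is uniform on a set of size at least $N|\FF|^{k-j}$.

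Let $J$ be the number of non-blank $\xi_l$. Given $W$, the tuple $S^{(i)}$ is determined up to $J$ signs, so it takes at most $2^J$ values. By \eqref{eq:list}, the event in \eqref{eq:hybrid} implies that $z$ lies in a set that depends only on $W$ and has size at most $2^JB(\theta,d)$. The probability of this event is therefore at most
\[
\frac{B(\theta,d)\,\E[2^J]}{N|\FF|^{k-j}}
=\frac{B(\theta,d)(1+\pi)^{j-1}}{N|\FF|^{k-j}}
\le\frac{e^\lambda B(\theta,d)}{N|\FF|^{k-j}} .
\]
Substituting this into \eqref{eq:hybrid} and using $\pi\le\lambda/k$ gives \eqref{eq:hadv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Z=\log(Nn^k)$ and $\lambda=3$. Take $|\FF'|$ to be the least power of two that is at least $512Z/\gamma_0^2$. Take $|\FF|$ to be the largest power of two that is at most $2n/Q$. Then $n\ge|\FF|\ge n/Q\ge Q\ge10k^2$, so we may take $|A|=10k^2$. These choices give
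\[
\beta\le\frac{\gamma_0^2}{512},\qquad
|A||T|\le30k^2|\FF'|^2\le30\cdot2^{20}k^2Z^2\gamma_0^{-4}\le\frac Q2 .
\]
Hence $|V_0|\le n$. Identify $V_0$ with a subset of $[n]$, extend each $g_\kappa$ by zero, and let $\G=\{g_\kappa:\kappa\in[N]\}$. This class depends on neither $j$ nor $\gamma$.

Let $\cH$ satisfy \eqref{eq:lower}, and put $d=\gVC(\cH)$ and $\theta=\gamma/8$. Restricting $\cH$ to $V_0$ does not increase its dimension, and $\beta\le\theta^2/8$. Since $128e<350$, condition \eqref{eq:lower} implies $(16e/\theta)^{d+3}\le N|\FF|^{k-j}$. Consequently,
\[
\frac{e^3B(\theta,d)}{N|\FF|^{k-j}}\le8e^4\theta^{-2}\Big(\frac\theta{16e}\Big)^3\le\theta .
\]
By \eqref{eq:hadv}, some secret $z$ satisfies $\IPM_\cH(p_z^+,p_z^-)\le6\theta j/k=0.75\,\gamma j/k$. For the same secret, \eqref{eq:gadv} gives $\IPM_\G(p_z^+,p_z^-)\ge0.95(1-e^{-3})>0.9$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

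\begin{proof}
Write $D=D_{k,j}(n,\eps,N)$ and $Q=Q(\gamma)$. The pair in Theorem~\ref{thm:lower}, applied with $\gamma_0=\gamma$, violates \eqref{eq:dom}. So, whenever $n\ge Q^2$,
\begin{equation}\label{eq:Y}
D\ge Y-3,\qquad\text{where }Y=\frac{\log N+(k-j)\log(n/Q)}{\log(350/\gamma)} .
\end{equation}

\emph{Part (a).} Let $\Psi=(\log N+(k-j)\log n)/\log(2/\gamma)$.

If $\gamma\le1/6$, apply Theorem~\ref{thm:upper} with $s=r$ and $K=\lfloor1/(3\gamma)\rfloor\ge2$. We have $L\le u+2\le3k/j$, so $1/(LK)\ge\eps$. Also $s\le k-j$ and $2/\gamma\le12K\le K^5$. This gives
\begin{equation}\label{eq:up}
D\le10\Psi+8 .
\end{equation}
If $1/6<\gamma\le1$ and $j$ divides $k$, then $\F$ is itself Boolean and has at most $Nn^{k-j}$ members. It $(j/k)$-dominates $\G$ by Proposition~\ref{prop:reform}. Thus $D\le\log(Nn^{k-j})\le4\Psi$, and \eqref{eq:up} holds again. Neither case uses a condition on $n$.

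Now assume $n\ge Q^2$. Then $n\ge2^{52}$, so $\log(Nn^k)\ge104$ and
\[
n/Q\ge Q\ge2^{28}\cdot104^2\gamma^{-4}\ge(350/\gamma)^4 .
\]
Hence $Y\ge4$, and \eqref{eq:Y} gives $D\ge Y/4$. Since $n/Q\ge\sqrt n$ and $350/\gamma\le(2/\gamma)^9$, we obtain $D\ge\Psi/72$. Finally, $\Psi\ge Y\ge4$, so \eqref{eq:up} gives $D\le12\Psi$.

\emph{Part (b).} Here $\gamma=2\eps$ and $\Psi=\log n/\log(1/\eps)$. The upper bound is \eqref{eq:up}.

For the lower bound we first show that $D\ge1$. A nonempty pointwise class of VC dimension zero consists of a single function. As $n\ge3$, this function takes equal values at two distinct vertices $x$ and $y$. It has no advantage on the pair $\delta_x$, $(\delta_x+\delta_y)/2$, while the complete graph without loops has advantage $1/2$.

If $n\ge Q^2$, part (a) also gives $D\ge\Psi/72$. Otherwise $n<2^{52}\eps^{-8}\log^4n$. Since $\eps\le1/2$, this implies $\Psi=O(1)$, and the bound $D\ge1$ suffices.

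\emph{Part (c).} In this limit, $\log Q=O(\log\log n+\log(1/\eps))=o(\log n)$ and $\log(350/\gamma)=(1+o(1))\log(1/\eps)$. Thus $n\ge Q^2$ eventually, and \eqref{eq:Y} gives the lower bound.

For the upper bound, apply Theorem~\ref{thm:upper} with $s=\I[j\nmid k]$ and $K=\lfloor1/(2k\eps)\rfloor$. Then $L\le u+2r\le2k$, so $1/(LK)\ge\eps$. It remains to note that $\log K=(1-o(1))\log(1/\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:infinite}}

\begin{proof}
\emph{Part (a).} For each integer $m\ge1$, build the hard instance with
\[
N=1,\qquad\lambda=m,\qquad|A|=mk^2,\qquad|\FF|\ge\max\{mk^2,2^{m^2}\}.
\]
Put $\theta=m^{-2}$, and take $\FF'$ so large that $\beta\le\theta^2/8$. Identify $V$ with the disjoint union of the domains of these instances. Let $g$ agree with the $m$-th discriminator on the $m$-th block, and let it vanish on tuples that meet two blocks.

Suppose that $\cH$ has arity $j<k$ and $\gVC(\cH)=d<\infty$. By Lemma~\ref{lem:key}, the $m$-th block supports a pair $p,q$ with
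\[
g(p)-g(q)\ge\Big(1-\frac1{2m}\Big)\big(1-e^{-m}\big),\qquad
\IPM_\cH(p,q)\le\frac1m+8e^{m+1}m^5(16em^2)^d\,2^{-m^2}.
\]
As $m\to\infty$, the first bound tends to one and the second to zero.

\emph{Part (b).} For $j=1$ we have $\F=\Lambda(\G)$ and $L=k$. By Proposition~\ref{prop:reform}, the class $\Lambda(\G)$ therefore $(1/k)$-dominates $\G$. This proves sufficiency.

For necessity, let $\cH$ be a pointwise class with $\VC(\cH)=d<\infty$ that $\eps$-dominates $\G$. Suppose that $\Lambda(\G)$ shatters $2m$ points $x_1^\pm,\dots,x_m^\pm$. We show that $m$ is bounded. As in the separation argument of \cite{LM}, we find a pair that $\cH$ cannot distinguish and mix it with a few fixed vertices.

For $\sigma\in\{\pm1\}^m$, let $p_\sigma$ be uniform on $\{x_i^{\sigma_i}:i\in[m]\}$. Then
\[
h(p_\sigma)-h(p_{-\sigma})=\frac1m\sum_{i=1}^m\sigma_i\big(h(x_i^+)-h(x_i^-)\big).
\]
By Sauer's lemma \cite{sauer}, $\cH$ has at most $(2m+1)^d$ restrictions to the $2m$ points. Hoeffding's inequality for a random $\sigma$ and a union bound show that some $\sigma$ satisfies
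\[
\IPM_\cH(p_\sigma,p_{-\sigma})\le\eta_m,\qquad\text{where }\eta_m=\sqrt{2\ln\big(4(2m+1)^d\big)/m}.
\]
By shattering, there are $g\in\G$ and $v\in V^{k-1}$ with $g(v,p_\sigma)-g(v,p_{-\sigma})=1$. For a distribution $\mu$, let
\[
\Phi(\mu)=g(\mu^{k-1},p_\sigma)-g(\mu^{k-1},p_{-\sigma}).
\]
Put $\mu_I=|I|^{-1}\sum_{i\in I}\delta_{v_i}$. The polarization identity for symmetric multilinear forms gives
\[
(k-1)!=\sum_{\emptyset\ne I\subseteq[k-1]}(-1)^{k-1-|I|}\,|I|^{k-1}\,\Phi(\mu_I).
\]
Hence some $\mu=\mu_I$ satisfies $|\Phi(\mu)|\ge(k-1)!/(2(k-1))^{k-1}\ge(2e)^{1-k}$.

Now take $p=(1-\tau)\mu+\tau p_\sigma$ and $q=(1-\tau)\mu+\tau p_{-\sigma}$. Then $g(p)-g(q)=k\tau\Phi(\mu)+O(\tau^2)$, while $\IPM_\cH(p,q)\le\tau\eta_m$. Applying \eqref{eq:dom} and letting $\tau\to0$ yields $\eta_m\ge\eps k(2e)^{1-k}$. Since $\eta_m\to0$ as $m\to\infty$, this bounds $m$, and so $\VC(\Lambda(\G))<\infty$.
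\end{proof}

\end{document}
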